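# The centre of mass of the SgenoLasso: locating a QTL on a dense map under selective genotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a dense genetic map, the SgenoLasso can share the effect of one QTL among several markers. We ask how well the centre of mass of these coefficients locates the QTL. Consider a backcross with one QTL whose effect tends to zero more slowly than $n^{-1/2}$, and markers whose spacing is negligible compared with the estimation error. Let the penalty be a fixed fraction $\omega$ of the smallest penalty that selects nothing. We obtain the limit law of the centre of mass in closed form. For $1/2\le\omega<1$, its variance is smaller than the one obtained with the usual estimator, the peak of the score process. For $\omega=1/2$, its tail is equivalent to $\frac23e^{-x/4}$, against $e^{-x/8+o(x)}$ for the peak, and no regular estimator can replace $2/3$ by a constant below $2/\pi$. We extend the limit law to linked QTLs. For a single QTL of fixed effect and marker spacing $o(1/n)$, an explicit penalty attains the best tail exponent among regular estimators.

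## 1. Introduction

### 1.1. Context and goal of the study

We work in the backcross model of Rabier and Delmas [1]. The genome of an individual on the chromosome $[0,T]$ is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a uniform sign and $N$ is an independent standard Poisson process. Its covariance is $\rho(t,t')=e^{-2|t-t'|}$. The phenotype is
$$Y=\mu+\sum_{s=1}^m q_sX(t^*_s)+\sigma\varepsilon ,$$
where $\varepsilon$ is standard Gaussian and independent of $X$. The Quantitative Trait Loci (QTLs) are at $0<t_1^*<\dots<t_m^*<T$.

We observe $n$ independent phenotypes, with mean $\bar Y$. Individual $j$ is genotyped at the markers $0=t_1<\dots<t_K=T$ only when $Y_j$ lies in $E=\mathbb R\setminus[S_-,S_+]$. The set $E$ is fixed and has positive Lebesgue measure, so one-sided selection and complete genotyping are both allowed. The score process, in the form computed in Section 5.1 of [1], is
$$S_n(t)=\sum_{j=1}^nw_jX_j(t),\qquad w_j=\frac{(Y_j-\bar Y)1_{Y_j\in E}}{\{\sum_i(Y_i-\bar Y)^21_{Y_i\in E}\}^{1/2}},$$
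with $0/0=0$. Let $\Sigma=(\rho(t_k,t_l))_{k,l}$. The SgenoLasso on the markers is
$$\hat\Delta(\lambda)=\arg\min_{\Delta\in\mathbb R^K}\Big\{\Delta'\Sigma\Delta-2\sum_kS_n(t_k)\Delta_k+2\lambda\|\Delta\|_1\Big\}.\tag{1}$$
This is formula (19) of [1], with the square expanded and the penalty written $2\lambda$. The solution vanishes if and only if $\lambda\ge\lambda_{\max}:=\max_k|S_n(t_k)|$.

When several neighbouring markers are selected for one QTL, variable selection theory counts all but one of them as errors. Our question is whether they carry information on the position of the QTL. For one QTL and $0<\omega<1$, define the *centre of mass*
$$\hat t_n(\omega)=\frac{\sum_kt_k\,|\hat\Delta_k(\omega\lambda_{\max})|}{\sum_k|\hat\Delta_k(\omega\lambda_{\max})|}.\tag{2}$$
Its natural competitor is the *peak*, a marker maximizing $S_n^2$. This is the score version of the LOD peak of Lander and Botstein [3].

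### 1.2. Earlier work and outline

The theory of the SgenoLasso in [1] concerns prediction rates and sufficient conditions for consistent selection. The method was extended in [2].

Kong and Wright [4] and Dupuis and Siegmund [5] treated QTL location on a dense map as a change-point problem. In the Brownian change-point limit, the maximum likelihood estimator has variance $26$ and tail $e^{-x/8+o(x)}$ [6, 7]. The Pitman estimator has the smaller variance $19.23\ldots$ [8]. Optimal large deviation exponents for change-points, with the tolerated error fixed in advance, go back to Korostelev [9] and Puhalskii and Spokoiny [10].

For smooth kernels, Duval and Peyré [11] showed that the Lasso on a thin grid splits a spike between adjacent grid points. Our kernel has a corner, and the geometry is closer to that of the taut string [12] and of the Brownian concave majorant [14]. For the taut string, Ghoshal, Goswami and Chatterjee [13] recently obtained the limit law of the fit away from the jumps. To our knowledge, the law of a Lasso centre of mass has not been derived in a change-point problem, nor compared with efficiency bounds.

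Section 2 states the results. Theorem 2.2 gives the limit law of (2), and Theorem 2.3 shows that its tail at $\omega=1/2$ is optimal up to a factor $\pi/3$. Theorem 2.4 and Corollary 2.5 deal with linked QTLs, and Theorem 2.6 with a fixed effect. Section 3 gives numerical values. The proofs are in the Appendix.

## 2. Theoretical results

Let $\delta_n$ be the largest gap between consecutive markers. Put $\psi(y)=(y-\mu)1_{y\in E}$ and $\mathcal A=\mathbb E\,\psi(\mu+\sigma\varepsilon)^2$, which is the constant (9) of [1]. We consider two regimes.

* **(S) Small effects.** $q_s=a_sr_n\sigma^2/\sqrt{n\mathcal A}$ with fixed $a_s\neq0$, where $r_n\to\infty$, $r_n^2/n\to0$ and $r_n^2\delta_n\to0$.
* **(F) Fixed effect.** $m=1$, $q_1\ne0$ is fixed, and $n\delta_n\to0$.

The contiguous alternatives of [1] correspond to bounded $r_n$, where the position cannot be estimated consistently. In regime (S), the rate for the $s$th QTL is
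$$c_{n,s}=4a_s^2r_n^2=4n\mathcal Aq_s^2/\sigma^4 .$$

**Notation 2.1.** Convergence in law is written $\Rightarrow$, and $\bar\Phi$ is the standard Gaussian upper tail. We drop the index $s$ when $m=1$. For a two-sided standard Brownian motion $B$ and $0<w<1$, let
$$Z_w(x)=B(x)-wx^+-(1-w)x^-,\qquad x^\pm=\max(\pm x,0).$$

### 2.1. Main results

**Theorem 2.2.** *Assume (S) and $m=1$, and fix $0<\omega<1$. Then $c_n(\hat t_n(\omega)-t^*)\Rightarrow\zeta_\omega$, where $\zeta_\omega$ is symmetric and, for $x\ge0$,*
$$\begin{aligned}\mathbb P(|\zeta_\omega|>x)={}&\frac{2-\omega}{1-\omega}\,\bar\Phi\Big(\frac{2-\omega}2\sqrt x\Big)+\frac{2-3\omega}{(1-\omega)(2-\omega)}\,e^{-\omega(1-\omega)x}\,\bar\Phi\Big(\frac{3\omega-2}2\sqrt x\Big)\\&-\frac{2+\omega}{2-\omega}\,e^{\omega x}\,\bar\Phi\Big(\frac{2+\omega}2\sqrt x\Big).\end{aligned}\tag{3}$$
*Its variance is*
$$V(\omega)=\frac{8(2+\omega)}{\omega^2(2-\omega)^3}+\frac{2}{(2-\omega)^2},\tag{4}$$
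*and $V(\omega)<26$ for $1/2\le\omega<1$. With the same normalization, the error of the peak converges in law to $\arg\max Z_{1/2}$, whose variance is $26$.*

Numerically, the minimum of $V$ is about $21.23$, near $\omega=0.715$. The thresholds $S_\pm$ enter only through $c_n$. The gain from the centre of mass therefore comes on top of the gain from genotyping the extremes.

The difference is larger in the tails. To state a lower bound, call an estimator $\tilde t_n$ *regular at rate $c_n$, with limit $\zeta$,* if for every $h\in\mathbb R$ we have $c_n(\tilde t_n-t^*)-h\Rightarrow\zeta$ when the QTL is at $t^*+h/c_n$. Such an estimator may use $\mu$, $\sigma$, $q$, all phenotypes, and the entire genomes of the genotyped individuals.

**Theorem 2.3.** *Assume (S) and $m=1$.*

*i) The estimator $\hat t_n(1/2)$ is regular at rate $c_n$, and*
$$\lim_{x\to\infty}e^{x/4}\,\mathbb P(|\zeta_{1/2}|>x)=\frac23 .$$

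*ii) The limit $\zeta$ of any estimator that is regular at rate $c_n$ satisfies $\mathbb P(|\zeta|\ge x)\ge2\bar\Phi(\sqrt{x/2})$ for all $x>0$, and*
$$\limsup_{x\to\infty}e^{x/4}\,\mathbb P(|\zeta|>x)\ge\frac2\pi .$$

The first bound in ii) is the classical two-point bound. It shows that the exponent $1/4$ cannot be improved, but leaves a gap of order $\sqrt x$. The second bound reduces this gap, for an estimator that does not depend on $x$, to the factor $\pi/3\approx1.047$.

### 2.2. Several linked QTLs

Let $\Sigma^*=(\rho(t_s^*,t_l^*))_{s,l}$ and $a=(a_1,\dots,a_m)'$. For $\lambda>0$, define the noiseless Lasso solution and its residual by
$$b=\arg\min_{\beta\in\mathbb R^m}\Big\{\tfrac12(\beta-a)'\Sigma^*(\beta-a)+\lambda\|\beta\|_1\Big\},\qquad e(t)=\sum_l(a_l-b_l)\rho(t,t_l^*).$$
Fix a closed interval $I_s$ that has $t_s^*$ in its interior and contains no other QTL. Let $\hat t_{n,s}$ be the centre of mass of the $|\hat\Delta_k(\lambda_n)|$ over the markers in $I_s$.

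**Theorem 2.4.** *Assume (S), $\lambda_n/r_n\to\lambda>0$ in probability, and $b_s\ne0$. Put*
$$u=-\frac{e'(t_s^*+)}{4a_s},\qquad v=1-\frac{e'(t_s^*-)}{4a_s},\qquad\theta=v-u .$$
*Then $0<u<v<1$ and*
$$c_{n,s}(\hat t_{n,s}-t_s^*)\Rightarrow\zeta_{u,v}:=\frac{\sup Z_u-\sup Z_v}{\theta}.$$
*The variable $-\zeta_{u,v}$ has the law of $\zeta_{1-v,1-u}$, and for $x\ge0$,*
$$\begin{aligned}\mathbb P(\zeta_{u,v}>x)={}&\frac v\theta\,\bar\Phi(v\sqrt x)+\frac{(1-v)(v-2u)}{\theta(1-u)(1-\theta)}\,e^{-2u\theta x}\,\bar\Phi((2u-v)\sqrt x)\\&-\frac{u(2-v)}{(1-u)(1-\theta)}\,e^{2(1-v)x}\,\bar\Phi((2-v)\sqrt x).\end{aligned}\tag{5}$$

Neighbouring QTLs can make $u+v\neq1$, and so break the symmetry of the limit. Their influence can be removed.

**Corollary 2.5.** *Assume (S), and fix $s$ and $0<\omega<1$. For $l\ne s$, let $\tilde t_l\to t_l^*$ and $\tilde\Delta_l/r_n\to a_l$ in probability. Compute $\lambda_{\max}$, (1) and (2) from*
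$$\tilde S_n(t)=S_n(t)-\sum_{l\neq s}\tilde\Delta_l\,\rho(t,\tilde t_l)$$
*in place of $S_n$. The resulting estimator $\hat t$ satisfies $c_{n,s}(\hat t-t_s^*)\Rightarrow\zeta_\omega$.*

No rate is required of the preliminary estimates. They can come from the clusters of a first SgenoLasso run, with $\lambda$ small enough that every $b_l\ne0$, followed by an unpenalized refit on one marker per cluster.

### 2.3. A QTL of fixed effect

In regime (F), let $\varphi_\pm$ be the density of $N(\mu\pm q,\sigma^2)$, and put
$$D=\frac12\int_E(\varphi_+-\varphi_-)\log\frac{\varphi_+}{\varphi_-},\qquad H=\int_E(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2,\qquad\omega^*=1-\frac HD .$$

**Theorem 2.6.** *Assume (F). Then $0<\omega^*<1$, and:*

*i) $\hat t_n(\omega^*)$ is regular at rate $n$, and its limit satisfies $\mathbb P(|\zeta|>x)\le2e^{-Hx}$ for all $x\ge0$;*

*ii) the limit of any estimator regular at rate $n$ satisfies $\mathbb P(|\zeta|\ge x)\ge e^{-Hx+o(x)}$ as $x\to\infty$;*

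*iii) the peak $\check t_n$, with any rule for ties, satisfies $\liminf_n\mathbb P(n|\check t_n-t^*|>x)\ge e^{-Hx/2+o(x)}$.*

The centre of mass again attains the best exponent, and the peak attains at most half of it. The ratio $\omega^*$ depends on the selection thresholds and tends to $1/2$ as $q\to0$. The proof allows it to be replaced by a consistent estimate.

## 3. Illustration

The table gives values of the limit laws in regime (S), with one QTL. For the peak, we use the known tail [7]
$$(x+5)\bar\Phi(\sqrt x/2)-\sqrt{2x/\pi}\,e^{-x/8}-3e^x\bar\Phi(3\sqrt x/2).$$

| Two-sided tail at | $x=4$ | $x=16$ | $x=36$ | $x=64$ | Variance |
|---|---|---|---|---|---|
| Peak | 0.24 | $2.0\cdot10^{-2}$ | $7.0\cdot10^{-4}$ | $1.1\cdot10^{-5}$ | 26 |
| Centre of mass, $\omega=2/3$ | 0.25 | $1.1\cdot10^{-2}$ | $9.4\cdot10^{-5}$ | $1.4\cdot10^{-7}$ | 21.4 |
| Centre of mass, $\omega=1/2$ | 0.29 | $1.3\cdot10^{-2}$ | $8.3\cdot10^{-5}$ | $7.5\cdot10^{-8}$ | 24.6 |
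| Two-point lower bound | 0.16 | $4.7\cdot10^{-3}$ | $2.2\cdot10^{-5}$ | $1.5\cdot10^{-8}$ | |

The centre of mass protects against large errors. It is slightly worse than the peak at $x=4$, and its variance remains above that of the Pitman estimator. All these comparisons concern limit laws: we prove neither convergence of moments nor a finite-sample ordering.

## Appendix

### Intuition

Near a QTL with positive effect, the fitted curve of the SgenoLasso is almost a concave broken line. Once raised by the penalty, it lies above the score process and touches it at the selected markers. The first and last segments of such a line, when extended, cross above the centre of mass of its kinks. The centre of mass is therefore determined by two tangents to the score process.

The proofs are in five parts: the score process, the two tangents, the limit law, the lower bound, and the fixed effect.

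### A.1. Study of the score process

We extend $X$ to a stationary process on $\mathbb R$. About the markers, we use only that they stay in a fixed compact interval and have gaps at most $\delta_n$ near each QTL. Moving a single QTL by $o(1)$ is equivalent to translating the markers. Hence regularity of the centre of mass will follow from its convergence in law.

Replacing $X$ by $-X$ changes all signs and leaves centres of mass unchanged. In regime (F) we can thus take $q>0$. Then $\mathbb E[\psi(Y)X(t^*)]=\sigma^2D/(2q)>0$, and we set
$$a_1=1,\qquad r_n=\frac{\sqrt n\,\sigma^2D}{2q\{\mathbb E\psi(Y)^2\}^{1/2}}.$$
In both regimes, $r_n\to\infty$ and $r_n^2\delta_n\to0$. Let $U_n=S_n/r_n$ and $G(t)=\sum_la_l\rho(t,t_l^*)$.

**Lemma A.1.** *In either regime, for a fixed $s$ and a small fixed $d>0$:*

*(a) $\sup_{[0,T]}|U_n-G|\to0$ in probability.*

*(b) Uniformly in $|h|\le d$,*
$$U_n(t_s^*+h)-U_n(t_s^*)=G(t_s^*+h)-G(t_s^*)+M_n(h)/r_n+o_P(1)|h|,$$
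*where $(M_n(h))_{h\ge0}$ and $(M_n(-h))_{h\ge0}$ are martingales with $\mathbb EM_n(h)^2\le C|h|$.*

*(c) In regime (S), $r_nM_n(\cdot/r_n^2)\Rightarrow2B$ locally uniformly.*

*The same holds if $\bar Y$ is replaced by $\mu$ in the weights.*

*Proof.* We start at the QTLs. The smooth function $z\mapsto\mathbb E\psi(\mu+z+\sigma\varepsilon)$ has derivative $\mathcal A/\sigma^2$ at $0$. In regime (S), Chebyshev's inequality therefore gives
$$\sum_j\psi(Y_j)X_j(t_l^*)=r_n\sqrt{n\mathcal A}\,\{G(t_l^*)+o(1)\}+O_P(\sqrt n).$$
Centring at $\bar Y$ changes this sum by $O_P(\sqrt n)$. The denominator of $w_j$ is $\sqrt{n\mathcal A}\,(1+o_P(1))$. Thus $U_n(t_l^*)\to G(t_l^*)$ in probability. In regime (F), this is the law of large numbers.

Let $\mathcal G$ be generated by all the $Y_j$ and $X_j(t_l^*)$. The weights are $\mathcal G$-measurable, with $\sum w_j^2\le1$. Given $\mathcal G$, the $X_j$ are independent, and each is conditioned only on its values at the QTLs.

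By the Markov property, $\mathbb E[X_j(t)\mid\mathcal G]$ is an odd function of at most two signs. It is therefore linear in them and equals the linear regression. Hence
$$\mathbb E[S_n(t)\mid\mathcal G]=\sum_l\tilde a_{n,l}\,\rho(t,t_l^*),$$
and evaluation at the QTLs shows that $\tilde a_{n,l}/r_n\to a_l$ in probability. It remains to study $R=S_n-\mathbb E[S_n\mid\mathcal G]$.

Take $t$ in the left half of $[t_s^*,t_{s+1}^*]$, and put $\varrho=\rho(t,t_{s+1}^*)$. For $s=m$, take $t\in[t_m^*,T]$ and $\varrho=0$. Given $\mathcal G$, the chain $X_j$ flips at the bounded rate
$$\kappa_j(t)=\frac{1-\varrho X_j(t)X_j(t^*_{s+1})}{1+\varrho X_j(t)X_j(t^*_{s+1})}=\frac{1+\varrho^2-2\varrho X_j(t)X_j(t^*_{s+1})}{1-\varrho^2}.$$
So
$$M_n(h)=S_n(t_s^*+h)-S_n(t_s^*)+2\int_{t_s^*}^{t_s^*+h}\sum_jw_jX_j\kappa_j\,dt$$
is a martingale whose bracket has derivative $4\sum_jw_j^2\kappa_j\le C$. The integrand equals $\{(1+\varrho^2)S_n(t)-2\varrho S_n(t^*_{s+1})\}/(1-\varrho^2)$. Subtracting conditional expectations gives
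$$R(t_s^*+h)=M_n(h)-2\int_{t_s^*}^{t_s^*+h}\frac{1+\varrho^2}{1-\varrho^2}\,R(t)\,dt .$$
The inequalities of Doob and Gronwall yield $\sup|R|=O_P(1)$, and then $R(t_s^*+h)=M_n(h)+O_P(1)h$. The same argument runs leftwards from each QTL. These intervals cover $[0,T]$, which proves (a) and (b).

In regime (S) the effects tend to zero. The law of large numbers gives $n\sum w_j^4=O_P(1)$ and, for $s<m$,
$$\sum_jw_j^2X_j(t_s^*)X_j(t_{s+1}^*)\to\rho(t_s^*,t_{s+1}^*)\quad\text{in probability}.$$
The individuals with a crossover within $L/r_n^2$ of $t_s^*$ have total squared weight $O_P(r_n^{-2})$. Thus $\sum w_j^2\kappa_j\to1$ uniformly on this window, and the bracket of $r_nM_n(x/r_n^2)$ tends to $4x$.

The compensator of the sum of fourth powers of its jumps is at most $CLr_n^2\sum w_j^4=o_P(1)$. This implies the Lindeberg condition. The two sides of $t_s^*$ are independent given $\mathcal G$, so they form a single martingale when run one after the other. The martingale functional central limit theorem [15] gives (c). ∎

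Doob's inequality on the blocks $2^iL/r_n^2\le|h|\le2^{i+1}L/r_n^2$ gives, for $\eta,L>0$,
$$\mathbb P\big(|M_n(h)|\ge\eta r_n|h|\text{ for some }L/r_n^2\le|h|\le d\big)\le\frac{C}{\eta^2L}.\tag{6}$$

### A.2. The two tangents

The optimality conditions for $b$ say that $|e(t_l^*)|\le\lambda$, with $e(t_l^*)=\lambda\,\mathrm{sign}(b_l)$ when $b_l\ne0$. Off the QTLs we have $e''=4e$, so $|e|$ has no positive local maximum there. Since $e$ vanishes at infinity, $|e|<\lambda$ off the QTLs.

By symmetry, assume $b_s>0$. Then $e(t_s^*)=\lambda$, and $e$ is strictly convex on each side near $t_s^*$. This forces $e'(t_s^*+)<0<e'(t_s^*-)$. The difference of these slopes is $4(a_s-b_s)$, so $a_s>b_s$. It follows that $0<u<v<1$ and $\theta=b_s/a_s$.

Put $f=G-e$ and $p_\pm=f'(t_s^*\pm)$. Since $G'(t_s^*-)=G'(t_s^*+)+4a_s$, we have
$$p_+=G'(t_s^*+)+4a_su,\qquad p_-=G'(t_s^*+)+4a_sv.\tag{7}$$
In particular, $G'(t_s^*+)<p_+<p_-<G'(t_s^*-)$. Define
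$$\Psi_{n,L}(p)=\max\big\{U_n(t_k)-U_n(t_s^*)-p(t_k-t_s^*):\ |t_k-t_s^*|\le L/r_n^2\big\}.$$

**Lemma A.2.** *Suppose that a process $U_n$ satisfies (a) and (b), and that (1) is applied to $r_nU_n$. Assume $r_n\to\infty$, $r_n^2\delta_n\to0$, $\lambda_n/r_n\to\lambda>0$ in probability, and $b_s>0$. Then, for every $\eta>0$,*
$$\lim_{L\to\infty}\limsup_n\mathbb P\Big(r_n^2\Big|\hat t_{n,s}-t_s^*-\frac{\Psi_{n,L}(p_+)-\Psi_{n,L}(p_-)}{p_--p_+}\Big|>\eta\Big)=0 .$$

*Proof.* Put $\beta_k=\hat\Delta_k(\lambda_n)/r_n$. Let $\nu_n$ be the signed measure with mass $\beta_k$ at $t_k$, and let $f_n=\int\rho(\cdot,t)\,\nu_n(dt)$. The optimality conditions for (1) are
$$|U_n(t_k)-f_n(t_k)|\le\frac{\lambda_n}{r_n},\qquad U_n(t_k)-f_n(t_k)=\frac{\lambda_n}{r_n}\,\mathrm{sign}(\beta_k)\ \text{ if }\beta_k\ne0.\tag{8}$$

*Step 1: consistency.* By passing to subsequences, we may treat the convergence in (a) and that of $\lambda_n/r_n$ as almost sure in this step. For a signed measure $\nu$ with total variation $|\nu|$, let $\|\nu\|^2=\iint\rho\,d\nu\,d\nu$ and
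$$Q(\nu)=\tfrac12\|\nu\|^2-\int G\,d\nu+\lambda|\nu| .$$
Completing the square gives $Q(\nu)\ge\lambda|\nu|-C$. Let $\nu^0$ have mass $b_l$ at $t_l^*$. Then
$$Q(\nu)-Q(\nu^0)=\tfrac12\|\nu-\nu^0\|^2+\lambda|\nu|-\int e\,d\nu\ \ge\ \tfrac12\|\nu-\nu^0\|^2 .$$

Among measures on the markers, $\nu_n$ minimizes a functional that differs from $Q$ by at most $o(1)|\nu|$. Comparison with $0$ shows that $|\nu_n|$ is bounded. Comparison with $\nu^0$ moved to the nearest markers gives $Q(\nu_n)\le Q(\nu^0)+o(1)$. Therefore, by Cauchy–Schwarz,
$$\sup_{\mathbb R}|f_n-f|\le\|\nu_n-\nu^0\|\to0 .$$
Since $4\nu_n=4f_n-f_n''$ in the sense of distributions, $\nu_n\to\nu^0$ weakly.

Now $U_n-f_n\to e$ uniformly. By (8), all selected markers approach the set of QTLs. Those in $I_s$ approach $t_s^*$ and eventually have positive coefficients. Consequently,
$$\bar\beta_n:=\sum_{t_k\in I_s}\beta_k\to b_s .$$
The part of $f_n$ due to markers outside $I_s$ has a bounded second derivative near $t_s^*$. Its slope $p_n$ at $t_s^*$ tends to $(p_++p_-)/2$. Since $p_--p_+=4b_s$, we obtain
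$$p_n-2\bar\beta_n\to p_+,\qquad p_n+2\bar\beta_n\to p_- .\tag{9}$$

*Step 2: localization.* Let $t_s^*+h$, with $h>0$, be a selected marker in $I_s$. By Step 1, $h=o_P(1)$ uniformly over such markers. By (9), $f_n'\ge p_+-o_P(1)$ on $[t_s^*,t_s^*+h]$.

By (8), $U_n-f_n$ is at least as large at $t_s^*+h$ as at the marker nearest to $t_s^*$. By (b), its value at that marker differs from its value at $t_s^*$ by $O_P(\delta_n+\sqrt{\delta_n}/r_n)=o_P(r_n^{-2})$. Using (b) again,
$$M_n(h)/r_n\ge\{p_+-G'(t_s^*+)-o_P(1)\}\,h-o_P(r_n^{-2}).$$
As $p_+>G'(t_s^*+)$, inequality (6) applies. The left side is treated in the same way. With probability at least $1-C/L-o(1)$, all selected markers of $I_s$ thus lie within $L/r_n^2$ of $t_s^*$.

*Step 3: the tangents.* Work on this event, with $L$ fixed. Since $e^{-2|h|}=1-2|h|+O(h^2)$, uniformly in $|t-t_s^*|\le L/r_n^2$ we have
$$f_n(t)=\text{const}+p_n(t-t_s^*)-2\sum_{t_k\in I_s}\beta_k|t-t_k|+O_P(r_n^{-4}).$$
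Moreover,
$$\sum_{t_k\in I_s}\beta_k|t-t_k|\ge\pm\bar\beta_n(t-\hat t_{n,s}).$$
Equality holds for the sign $+$ at the last selected marker of $I_s$, and for the sign $-$ at the first. At these two markers the inequality $U_n\le f_n+\lambda_n/r_n$ is also an equality. Hence, with the same constant for both signs,
$$\Psi_{n,L}(p_n\mp2\bar\beta_n)=\text{const}\pm2\bar\beta_n(\hat t_{n,s}-t_s^*)+O_P(r_n^{-4}).$$
Subtract the two identities. The function $\Psi_{n,L}$ is $L/r_n^2$-Lipschitz, so (9) gives the result. ∎

### A.3. Proofs of Theorem 2.4, Theorem 2.2 and Corollary 2.5

*Convergence.* Take $h=x/c_{n,s}$ and $p=G'(t_s^*+)+4a_sw$. Lemma A.1 gives
$$a_sr_n^2\{U_n(t_s^*+h)-U_n(t_s^*)-ph\}\Rightarrow Z_w(x)\tag{10}$$
locally uniformly in $x$, and jointly for $w=u,v$. The rescaled marker gaps tend to zero, and $Z_w(x)\to-\infty$ as $|x|\to\infty$. In Lemma A.2, use (7), let $n\to\infty$ and then let $L\to\infty$. This gives $c_{n,s}(\hat t_{n,s}-t_s^*)\Rightarrow\zeta_{u,v}$. Reversing the $x$-axis gives the law of $-\zeta_{u,v}$.

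*The law.* Fix $x\ge0$. Since $Z_u(y)=Z_v(y)+\theta y$, the event $\{\zeta_{u,v}>x\}$ is
$$\sup_y\{Z_v(y)+\theta(y-x)\}>\sup_yZ_v(y).$$
Adding $\theta(y-x)$ does not raise the supremum over $y\le x$. It almost surely raises the supremum over $y\ge x$ strictly. So the event is almost surely equal to
$$\sup_{y\ge x}\{Z_v(y)+\theta(y-x)\}>\sup_{y\le x}Z_v(y).$$
The left side minus $Z_v(x)$ is the maximum of a Brownian motion with drift $-u$. It is exponential with rate $2u$, and independent of the path before $x$. Therefore
$$\mathbb P(\zeta_{u,v}>x)=\mathbb E\,e^{-2uR_x},\qquad R_x=\sup_{y\le x}Z_v(y)-Z_v(x).$$

Let $\tau$ be an independent exponential time with rate $\alpha$, and put $g=\sqrt{v^2+2\alpha}$. By the Wiener–Hopf factorization [16, Chapter VI], the variables $W_1=\sup_{[0,\tau]}Z_v$ and $W_2=W_1-Z_v(\tau)$ are independent exponentials with rates $g+v$ and $g-v$. The variable $W_0=\sup_{y\le0}Z_v(y)$ is an independent exponential with rate $2(1-v)$.

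We have $R_\tau=(W_0-W_1)^++W_2$. Using $u+1-v=1-\theta$,
$$\mathbb Ee^{-2uR_\tau}=\frac{1-v}{1-\theta}\cdot\frac{g+2-v+2u}{g+2-v}\cdot\frac{g-v}{g+2u-v}.$$
Dividing by $\alpha=(g-v)(g+v)/2$ gives
$$\int_0^\infty e^{-\alpha x}\,\mathbb P(\zeta_{u,v}>x)\,dx=\frac{2(1-v)}{1-\theta}\cdot\frac{g+2-v+2u}{(g+v)(g+2u-v)(g+2-v)}.\tag{11}$$
The right side equals $\sum_ik_i/(g+d_i)$, where $(d_1,d_2,d_3)=(v,\,2u-v,\,2-v)$ and
$$k_1=-\frac1\theta,\qquad k_2=\frac{1-v}{\theta(1-u)(1-\theta)},\qquad k_3=\frac u{(1-u)(1-\theta)}.$$
These coefficients sum to zero. An integration by parts shows that
$$\int_0^\infty e^{-\alpha x}\,d_i\,e^{(d_i^2-v^2)x/2}\,\bar\Phi(d_i\sqrt x)\,dx=\frac1g-\frac1{g+d_i}.$$
By uniqueness of Laplace transforms,
$$\mathbb P(\zeta_{u,v}>x)=-\sum_ik_id_i\,e^{(d_i^2-v^2)x/2}\,\bar\Phi(d_i\sqrt x).$$
This is (5), and Theorem 2.4 is proved.

*One QTL.* Here $\lambda_{\max}/r_n\to|a|$, so $b=(1-\omega)a$ and $e=\omega a\rho(\cdot,t^*)$. Hence $u=\omega/2$ and $v=1-u$. The limit is symmetric, and (5) becomes (3).

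Differentiating (11) at $\alpha=0$, where $g=v$ and $dg/d\alpha=1/v$, gives
$$\mathbb E\zeta_\omega^2=\frac4v\cdot\frac{1+u}{4uv}\Big\{\frac1{2v}+\frac1{2u}+\frac12-\frac1{2(1+u)}\Big\}=\frac{1+u}{2u^2v^3}+\frac1{2v^2}.$$
This is (4). The function
$$V(\omega)=16\,\omega^{-2}(2-\omega)^{-3}+8\,\omega^{-1}(2-\omega)^{-3}+2(2-\omega)^{-2}$$
is a sum of log-convex functions, hence convex. Since $V(1/2)=664/27<26=V(1)$, we have $V<26$ on $[1/2,1)$.

The peak is consistent by Lemma A.1(a). Its error is $O_P(r_n^{-2})$ by Lemma A.1(b) and (6). The convergence (10) with $p=0$ and the argmax continuous mapping theorem give the limit $\arg\max Z_{1/2}$, whose variance is $26$ [6]. This proves Theorem 2.2.

*The corollary.* The function $(S_n-\tilde S_n)/r_n$ converges uniformly in probability to $\sum_{l\ne s}a_l\rho(\cdot,t_l^*)$, and its derivative converges uniformly near $t_s^*$. So $\tilde S_n/r_n$ satisfies (a), (b) and (c), with the same $M_n$ and with $G=a_s\rho(\cdot,t_s^*)$. The proof for one QTL applies. ∎

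### A.4. Proof of Theorem 2.3

Regularity was explained in A.1. For $\omega=1/2$, formula (3) reads
$$3\,\bar\Phi(3\sqrt x/4)+\tfrac23e^{-x/4}\,\bar\Phi(-\sqrt x/4)-\tfrac53e^{x/2}\,\bar\Phi(5\sqrt x/4).$$
The first and third terms are $O(e^{-9x/32})$, which proves i).

*The limit experiment.* Suppose that the entire genomes of the genotyped individuals are observed. The other individuals have density $(\varphi_++\varphi_-)/2$ wherever the QTL lies. Since $X_j^2=1$, the log-likelihood ratio of the position $t$ against $t^*$ is exactly
$$\frac q{\sigma^2}\sum_j\psi(Y_j)\{X_j(t)-X_j(t^*)\}.\tag{12}$$
At $t=t^*+h/c_n$, this process converges to $Z(h):=Z_{1/2}(h)$, by Lemma A.1 with weights centred at $\mu$.

Along a subsequence, it converges jointly with the normalized error of a given regular estimator. Call the limit $(Z,\zeta)$. Since $\mathbb Ee^{Z(h)}=1$, Le Cam's first and third lemmas [17, Chapter 6] apply. With regularity, they give
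$$\mathbb E\big[F(\zeta-h)\,e^{Z(h)}\big]=\mathbb EF(\zeta)\tag{13}$$
for every $h$ and every measurable $F\ge0$. In particular,
$$\mathbb P(|\zeta|\ge x)\ge\mathbb E\big[1_{\zeta\ge x}+1_{\zeta<x}\,e^{Z(2x)}\big]\ge\mathbb E\min(1,e^{Z(2x)}).\tag{14}$$
The last expectation equals $2\bar\Phi(\sqrt{x/2})$.

*An exponential moment.* We now use the standard device of averaging over a flat prior, with the loss $\cosh$. Fix $0<z<1/4$, and put $J_\pm=\int_0^Le^{Z(h)\pm zh}\,dh$. By (13),
$$L\,\mathbb E\cosh(z\zeta)=\tfrac12\,\mathbb E\big[e^{z\zeta}J_-+e^{-z\zeta}J_+\big]\ge\mathbb E\sqrt{J_-J_+}.\tag{15}$$
Define
$$C_x=\int_0^\infty e^{Z(x+h)-Z(x)-zh}\,dh,\qquad C'_y=\int_0^\infty e^{Z(y-h)-Z(y)-zh}\,dh .$$
Differentiate the square root of $\int_0^ye^{Z(h)+zh}dh$ with respect to $y$, and bound this integral by $e^{Z(y)+zy}C'_y$. Treat $J_-$ in the same way from the right. This gives
$$\sqrt{J_+}\ge\frac12\int_0^L\frac{e^{(Z(y)+zy)/2}}{\sqrt{C'_y}}\,dy,\qquad\sqrt{J_-}\ge\frac12\int_0^L\frac{e^{(Z(x)-zx)/2}}{\sqrt{C_x}}\,dx .$$

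Multiply these bounds and keep only the region $x<y$. Write $\ell=y-x$. By Girsanov's theorem, $e^{(Z(x)+Z(y))/2+\ell/8}$ is the density of a probability measure. Under it, $Z$ has drift $1/2$ before $x$, drift $0$ on $(x,y)$, and drift $-1/2$ after $y$.

The mean of $(C_xC'_y)^{-1/2}$ under this measure depends only on $\ell$ and $z$. Call it $\Gamma(\ell,z)$. Dividing (15) by $L$ and letting $L\to\infty$, monotone convergence gives
$$\mathbb E\cosh(z\zeta)\ge\frac14\int_0^\infty e^{-(1/4-z)\ell/2}\,\Gamma(\ell,z)\,d\ell .\tag{16}$$

*The constant.* Let $\ell\to\infty$ and $z\uparrow1/4$. Under the tilted measure, the contributions of $h\le\ell/2$ to $C_x$ and $C_y'$ are independent. Each converges in law to
$$C_\infty=\int_0^\infty e^{B(h)-h/4}\,dh .$$
The remaining contributions tend to zero in probability, since their exponents have drift at most $-z$.

Dufresne's identity [18] states that $2/C_\infty$ has the gamma law with shape $1/2$ and scale $1$. Hence $\mathbb EC_\infty^{-1/2}=(2\pi)^{-1/2}$. Fatou's lemma gives $\liminf\Gamma(\ell,z)\ge1/(2\pi)$, and (16) yields
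$$\liminf_{z\uparrow1/4}\,(1/4-z)\,\mathbb E\cosh(z\zeta)\ge\frac1{4\pi}.$$

Suppose that $\mathbb P(|\zeta|>x)\le ce^{-x/4}$ for all large $x$. The identity
$$\mathbb E\cosh(z\zeta)=1+\int_0^\infty z\sinh(zx)\,\mathbb P(|\zeta|>x)\,dx$$
shows that the lower limit above is at most $c/8$. Thus $c\ge2/\pi$. ∎

### A.5. Proof of Theorem 2.6

Let $\mathcal Z_n(x)$ be (12) at $t=t^*+x/n$. The crossovers are independent of the pairs $(Y_j,X_j(t^*))$. Pooled over individuals, they form a Poisson process of rate one in $x$. On a bounded interval they occur in distinct individuals, with probability tending to one.

A crossover in individual $j$ then produces the jump $-2q\psi(Y_j)X_j(t^*)/\sigma^2$. So $\mathcal Z_n$ converges, in total variation on bounded intervals, to a two-sided compound Poisson process $\mathcal Z$ with independent halves. We have $\mathbb Ee^{z\mathcal Z(x)}=e^{|x|\chi(z)}$, where
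$$\chi(z)=\frac12\int_E\big(\varphi_+^{1-z}\varphi_-^z+\varphi_-^{1-z}\varphi_+^z-\varphi_+-\varphi_-\big).$$
The function $\chi$ is strictly convex and symmetric about $1/2$. It satisfies
$$\chi(0)=\chi(1)=0,\qquad\chi'(0)=-D,\qquad\chi(1/2)=-H/2 .$$
Strict convexity gives $0<H<D$, so $0<\omega^*<1$.

*Proof of i).* Centring at $\bar Y$ changes each of the $O_P(1)$ jumps by $o_P(1)$. By the definition of $r_n$, locally uniformly in $x$,
$$n\{U_n(t^*+x/n)-U_n(t^*)\}=\frac2D\,\mathcal Z_n(x)+o_P(1).\tag{17}$$
Here $p_\pm=\mp2(1-\omega^*)=\mp2H/D$. As $n\delta_n\to0$, the maxima over markers in Lemma A.2 converge to suprema. Since $H<D$, both processes $\mathcal Z(y)\pm Hy$ tend to $-\infty$ as $|y|\to\infty$. Hence
$$n(\hat t_n(\omega^*)-t^*)\Rightarrow\zeta=\frac{\sup_y\{\mathcal Z(y)+Hy\}-\sup_y\{\mathcal Z(y)-Hy\}}{2H}.$$

The second supremum is nonnegative and is at least $\sup_{y\le0}\{\mathcal Z(y)+Hy\}$. So $\zeta>x\ge0$ implies $\sup_{y\ge0}\{\mathcal Z(y)+Hy\}>2Hx$. Because $\chi(1/2)=-H/2$, the process $e^{(\mathcal Z(y)+Hy)/2}$, $y\ge0$, is a martingale with mean one. The maximal inequality gives $\mathbb P(\zeta>x)\le e^{-Hx}$. Symmetry completes the proof of i).

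*Proof of ii) and iii).* Fix $z>1/2$ and $\eta>0$, and put $y=(1+\eta)x$. Tilt the law of $\mathcal Z$ by $e^{z\mathcal Z(y)-y\chi(z)}$. The drift on $[0,y]$ becomes $\chi'(z)>0$. By the law of large numbers, with tilted probability tending to one as $x\to\infty$,
$$\mathcal Z(y)=y\chi'(z)+o(x)\quad\text{and}\quad\mathcal Z(y)>\sup_{[-x,x]}\mathcal Z .$$
Returning to the original law,
$$\mathbb P\Big(\mathcal Z(y)>\sup_{[-x,x]}\mathcal Z\Big)\ge\exp\big[-y\{z\chi'(z)-\chi(z)\}+o(x)\big].\tag{18}$$
The expression in braces tends to $H/2$ as $z\downarrow1/2$.

By (17), the lower limit in iii) is at least the left side of (18). Letting $z\downarrow1/2$ and $\eta\downarrow0$ proves iii).

The event in (18) implies $\mathcal Z(y)>0$, so $\mathbb P(\mathcal Z(y)>0)\ge e^{-Hy/2+o(y)}$. Since $\chi(1)=0$, the argument leading to (14) applies with $\mathcal Z$ in place of $Z$. The limit of any regular estimator therefore satisfies
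$$\mathbb P(|\zeta|\ge x)\ge\mathbb P(\mathcal Z(2x)>0)\ge e^{-Hx+o(x)} ,$$
which is ii). ∎
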